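# Contour integration algorithm for computing power indices of all players in weighted voting games

Claude

*Autonomous unpublished manuscript*

**Bit complexity $\tilde O(q\sqrt n)$ for proper games with distinct integer weights**

**Bit complexity $\tilde O(q\,n^{4/5}+n^2)$ for distinct integer weights and any quota**

**Abstract:**

Meglicki's algorithm computes the Banzhaf indices of all $n$ players of a game with integer weights and quota $q$ in $O(nq)$ operations on $n$-bit numbers, that is, in $O(n^2q)$ bit operations. The best later bound known to us is $\tilde O(nq)$ bit operations, which is also the size of the table of generating function coefficients. We give a deterministic exact algorithm which does not build this table.

For proper games it finds the indices of all players together in $\tilde O(q\sigma)$ bit operations, where $\sigma^2$ is the sum of the squared multiplicities of the weights. This is $\tilde O(q\sqrt n)$ for distinct weights. For distinct weights and an arbitrary quota the bound is $\tilde O(qn^{4/5}+n^2)$. All Shapley–Shubik indices cost one more factor $n$. Only powers of $\log(nq)$ are hidden. There is no gain when a constant fraction of the players share a weight, and the exponential bound for very large weights is not improved.

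## 1 Introduction

The Banzhaf index of a voter is determined by the number of coalitions whose outcome that voter can change. Meglicki [16] computes these numbers for all players in $O(n2^{n/2})$ operations, and in $O(nq)$ operations when the weights are integers. This paper concerns the second bound.

Kakimura and Terai [8] reduced the number of arithmetic operations to $O(n+q\log q)$. However, the operands have up to $n$ bits. Any algorithm which lists the first $q$ coefficients of the generating function may have to write $\Omega(nq)$ bits, even for a majority game with distinct weights. We show that for such games all $n$ indices can be found exactly in fewer steps, by a factor of $\sqrt n$ up to logarithms. The general statement is Theorem 8.

## 2 Preliminaries

**Defs 1** A *weighted voting game* $[q;w_1,\dots,w_n]$ has players $P=\{1,\dots,n\}$, positive integer weights and a positive integer quota $q$. A coalition $C$ wins if $w(C)=\sum_{i\in C}w_i\ge q$. Lowering a larger weight to $q$ does not change the game, so we assume $w_i\le q$. We put $W=w(P)$ and assume $W\ge q$. We call the game *proper* if $q>W/2$.

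**Defs 2** Let $\eta_{p,k}$ be the number of coalitions $C\subseteq P\setminus\{p\}$ with $|C|=k$ and $q-w_p\le w(C)<q$. Put $\eta_p=\sum_k\eta_{p,k}$. The *Banzhaf*, *probabilistic Banzhaf* and *Shapley–Shubik* indices of $p$ are

$$\beta_p=\frac{\eta_p}{\sum_i\eta_i},\qquad \beta'_p=\frac{\eta_p}{2^{n-1}},\qquad \varphi_p=\sum_{k=0}^{n-1}\frac{k!\,(n-1-k)!}{n!}\,\eta_{p,k}.\tag{1}$$

**Def. 3** Let $m_w$ be the number of players of weight $w$. We put

$$\sigma^2=\max\Big(1,\sum_{w<q}m_w^2\Big).$$

Always $\sigma\le n$. If no weight below $q$ occurs more than $\mu\ge1$ times, then $\sigma\le\sqrt{n\mu}$. The case $\mu=1$ is called *distinct weights*.

We count bit operations on a random access machine. The symbol $\tilde O$ hides powers of $\log(2nq)$, and *polynomially bounded* means at most $(2nq)^{O(1)}$. We write $e(\theta)=e^{2\pi i\theta}$ and measure angles in full turns. The closed disc with centre $c$ and radius $\rho$ is $\Delta(c,\rho)$. Complex logarithms are principal.

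Arithmetic and elementary functions to $B$ bits cost $\tilde O(B)$ [2]. Polynomial products and fast Fourier transforms of length $N$ cost $\tilde O(NB)$. We use two further facts.

**Fact A** (Kirrinnis [10]; Kobel and Sagraloff [12, Theorem 9]) Let a polynomial have degree at most $k$, and let the moduli of its coefficients sum to at most $2^\tau$, $\tau\ge1$. It can be evaluated at $k$ points of modulus at most 2, with error $2^{-B}$, in $\tilde O(k(B+\tau+k))$ bit operations. The data are needed to $B+O(\tau+k\log 2k)$ bits.

**Fact B** Let $f$ be holomorphic on $\Delta(c,5\rho)$, with $|f|\le A$ there. Let $v_1,\dots,v_d$ be distinct points of $\Delta(c,\rho)$, with Lagrange polynomials $\ell_1,\dots,\ell_d$. Then

$$\Big|f(z)-\sum_l f(v_l)\ell_l(z)\Big|\le 2^{1-d}A\qquad\text{for } z\in\Delta(c,\rho).$$

Indeed, with $\omega(z)=\prod_l(z-v_l)$, Hermite's formula gives the error as $\frac1{2\pi i}\oint_{|t-c|=5\rho}\frac{\omega(z)f(t)\,dt}{\omega(t)(t-z)}$, and $|\omega(z)/\omega(t)|\le2^{-d}$.

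For the nodes $v_l=c+\rho\,e(l/d)$ we have

$$\ell_l(c+\rho y)=\frac1d\sum_{j=0}^{d-1}e(-jl/d)\,y^j,\qquad\text{so } |\ell_l|\le1\text{ on }\Delta(c,\rho).\tag{2}$$

Every precision parameter $B$ below is at least $\log(2nq)$ and polynomially bounded. We often compose a bounded number of computations, each of which enlarges values and errors by at most $2^{\tilde O(B)}$. All of them are then run with a suitable precision $\tilde O(B)$.

## 3 Problem

Given a game, we want the exact integers $\eta_1,\dots,\eta_n$. The output has $O(n^2)$ bits.

The usual route is through the coefficients of $\prod_i(1+z^{w_i})$ below degree $q$. To see its cost, take the weights $1,\dots,n$ and $q=\lfloor W/2\rfloor+1$, and let $m=\lfloor n/3\rfloor$. The first $m$ players attain every sum from $0$ to $m(m+1)/2$. The next $m$ players attain some sum in at least $2^m/(W+1)$ ways. These $2m$ players together have weight below $q$. Hence $\Omega(q)$ coefficients have $\Omega(n)$ bits each, and the table has $\Omega(nq)$ bits.

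## 4 Known solutions

Brams and Affuso [1] expressed the Banzhaf index by a generating function. Uno [21] obtained all indices in $O(nq)$ arithmetic operations, and Klinz and Woeginger [11] in $O(n^22^{n/2})$. Meglicki [16] achieved $O(n2^{n/2})$ and $O(nq)$ with one algorithm.

Koiliaris and Xu [13] pointed out that dynamic programming takes $O(n^2q)$ bit operations, and computed the table of coefficients in $\tilde O(nq)$. Kakimura and Terai [8] used the logarithm of the generating function, following Jin and Wu [6]. They obtain all Banzhaf indices in $O(n+q\log q)$ arithmetic operations and all Shapley–Shubik indices in $O(nq\log q)$. They note that charging for long integers adds a factor $n$. The resulting bounds, $\tilde O(nq)$ and $\tilde O(n^2q)$ apart from output terms, are the best we know of.

For very large weights there has been recent progress on the related Subset Sum problem. The exponent $1/2$ was lowered in [14] and [18]. Kim and Fan [9] list later preprints with deterministic exponent $0.4986298$ and randomized exponent $0.48238$, the latter labelled as a counting result. Our bounds are aimed at a different range, such as $q$ polynomial or quasipolynomial in $n$.

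Several of our tools have a history:

- Lokshtanov and Nederlof [15] extract Subset Sum coefficients from numerical values of the generating function.
- Giving each term of a circle method formula its own precision is how partition numbers are computed quickly; see Johansson [7].
- Section 6 is a bit complexity version of the fast multipole method [5]. Closely related results are due to Pan [19] and Moroz [17].
- Theorem 3 is a crude form of classical estimates for sums of dilated functions [4].
- The splitting into near and far zeros in Theorem 7 follows the idea of Ewald summation [3] and of the precorrected FFT [20].

## 5 Outline of the solution

We write each $\eta_p$ as a contour integral inside the unit disc, with one contour for all players. Let $F$ be the generating function. Although $F(1)$ can be $2^n$, the quadratic mean of $\log F$ on every circle around $0$ in the disc is $\tilde O(\sigma)$.

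The contour stays close to the unit circle and moves inwards where $|\log F|$ is large. A piece at distance about $b/q$ from the circle needs about $b$ quadrature nodes and $b$ bits of precision. Apart from the pieces closest to the circle, there are only $\tilde O(\sigma^2q/b^3)$ such pieces. Thus few nodes need high precision.

The main difficulty is to exploit this for all players at once. A Fourier transform at precision $b$ costs about $qb$, however few nodes are used. Visiting every pair of a node and a player is also too slow.

We therefore represent a player of weight $w$ by the $w$ zeros of $1+z^w$. Zeros far from a piece of the contour are handled through a short power series. Zeros near the piece are handled by evaluating one rational function, which is the same for all players. Balancing the two costs gives $\tilde O(\sigma\sqrt{qW})$ at every precision.

## 6 Technical problem

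**Input:**

- targets $z_1,\dots,z_M$ and sources $\alpha_1,\dots,\alpha_N$ in $\Delta(0,1)$, repetitions allowed, with $|z_i-\alpha_j|\ge\delta$;
- numbers $a_1,\dots,a_N$ of modulus at most $2^B$.

Here $M$, $N$ and $1/\delta$ are polynomially bounded, and the data are available to $\tilde O(B)$ bits.

**Problem:**

Compute for all $i$, with error $2^{-B}$,

$$\sum_j\frac{a_j}{z_i-\alpha_j}\qquad\text{and, if all }|\alpha_j|=1,\qquad\sum_j\log(1-z_i/\alpha_j).\tag{3}$$

**Theorem 1** The technical problem can be solved in $\tilde O((M+N)B)$ bit operations.

**Proof** For $|\alpha|=1$, the function $\log(1-z/\alpha)$ is holomorphic off the *cut* $\{t\alpha:t\ge1\}$. If $|z|\le1$, the distance from $z$ to the cut is $|z-\alpha|$.

*Step 1: $k=\min(M,N)=O(B)$.* In this step we allow targets of modulus up to 2, provided that for the second sum they are at distance at least $\delta$ from the cuts.

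Split the longer list into groups of at most $k$ points. For each resulting block, a product tree gives

$$\omega(z)=\prod_j(z-\alpha_j),\qquad \omega_1(z)=\omega(z)\sum_j\frac{a_j}{z-\alpha_j}.$$

The coefficients are bounded by $2^{O(B)}$, and $|\omega(z_i)|\ge\min(1,\delta)^k$. By Fact A, the quotients $\omega_1(z_i)/\omega(z_i)$ cost $\tilde O(kB)$ per block.

The value $\omega(z_i)/\omega(0)$ determines the second sum modulo $2\pi i$. To find the correct multiple, we compute each of the at most $k^2$ logarithms with error $1/k$. This costs $\tilde O(k^2)=\tilde O(kB)$. There are $O((M+N)/k)$ blocks, which proves the bound in this case.

*Step 2: the general case.* Place the points in dyadic squares of side $2^{-j}$, $j=0,1,\dots$, using fixed approximations with error $\delta/1000$. Call two squares of side $2^{-j}$ *separated* if their distance is at least $13\cdot2^{-j}$. Children of separated squares are separated.

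Each target and source lie in exactly one pair of separated squares whose parents are not separated, and for this pair $2^{-j}>\delta/32$. Each square belongs to $O(1)$ such pairs. So each point takes part in $\tilde O(1)$ pairs, and it suffices to prove the bound for one pair.

Let $z_0$ be a target of the pair and $\rho=2\cdot2^{-j}$. All its targets lie in $\Delta(z_0,\rho)$. All its sources, and their cuts, are at distance at least $6\rho$ from $z_0$. In particular $\rho\le1/3$. On $\Delta(z_0,5\rho)$ the sums (3) are holomorphic functions of the target, bounded by $2^{O(B)}$. By Fact B, interpolation at the points $z_0+\rho\,e(l/d)$ is accurate enough for some power of two $d=O(B)$.

If the pair has at most $d$ targets or at most $d$ sources, we use Step 1. Otherwise we evaluate the sums at the $d$ interpolation points by Step 1. A Fourier transform gives the interpolating polynomial in $(z-z_0)/\rho$. We evaluate it at the targets by Fact A, in groups of $d$. ∎

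To *apply* a matrix means to multiply it by a vector with entries bounded by $2^B$, with error $2^{-B}$.

**Theorem 2** Let $M$, $N$ and $1/\delta$ be polynomially bounded.

(a) If $|z_1|,\dots,|z_M|\le1-\delta$, the matrix $(z_i^t)$, $0\le t<N$, and its transpose can be applied in $\tilde O((M+N)B)$ bit operations.

(b) Let $z_1,\dots,z_M$ and nodes $v_1,\dots,v_d$ lie in $\Delta(0,1)$, with $d=\tilde O(B)$. Let each node be at distance at least $\delta$ from the other nodes and from all $z_i$. Then the matrix $(\ell_l(z_i))$ has entries bounded by $2^{\tilde O(B)}$. It and its transpose can be applied in $\tilde O((M+d)B)$ bit operations.

**Proof** (a) Let $R$ be a power of two with $N\le R<2N$. Expanding geometric series gives

$$z^t=\frac{1-z^R}{R}\sum_{\zeta^R=1}\frac{\zeta^{t+1}}{\zeta-z}\qquad(0\le t<R,\ |z|<1).$$

So the matrix is a product of diagonal matrices, a Fourier matrix and the matrix $(1/(z_i-\zeta))$. Theorem 1 applies to the last one and to its transpose.

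(b) We have $\ell_l(z)=\omega(z)/\big(\omega'(v_l)(z-v_l)\big)$, where $\omega(z)=\prod_l(z-v_l)$ and $|\omega'(v_l)|\ge\delta^{d-1}$. The values $\omega(z_i)$ and $\omega'(v_l)$ come from Fact A. The remaining factor is covered by Theorem 1. ∎

## 7 Generating functions

Fix $u$ with $u^n=1$. For Banzhaf indices only $u=1$ is needed. Put

$$\eta_p(u)=\sum_k\eta_{p,k}u^k,\qquad F(z)=\prod_{w<q}(1+uz^w)^{m_w},\qquad g(z)=\frac{F(z)}{z^q(1-z)}.$$

Let $h_q=1$, and for $w<q$ let

$$h_w(z)=\frac{1-z^w}{1+uz^w}=-\bar u+\frac{1+\bar u}{1+uz^w}.\tag{4}$$

Division by $1+uz^{w_p}$ removes player $p$. Multiplication by $(1-z^{w_p})/(1-z)$ adds up $w_p$ consecutive coefficients. Factors congruent to 1 modulo $z^q$ do not affect the coefficient of $z^{q-1}$. Hence, for every player,

$$\eta_p(u)=\operatorname{Res}_{z=0}\ g(z)h_{w_p}(z).\tag{5}$$

Throughout, $J$ is a set of weights below $q$ which occur in the game, and

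$$L_J(z)=\sum_{w\in J}m_w\log(1+uz^w).$$

We write $L$ when $J$ contains all such weights, so that $F=e^L$. For a power series $f$, let $\|f\|$ be the Euclidean norm of its coefficient sequence. Put

$$\Lambda=\sigma(2+\ln n).$$

**Theorem 3** We have $\|L_J\|\le\Lambda$. Moreover, for $|z|<1$,

$$|L_J(z)|\le\frac{\Lambda}{\sqrt{1-|z|}},\qquad |L_J(z)|\le n\ln\frac1{1-|z|}.\tag{6}$$

**Proof** Let $f(z)=\sum_{w\in J}m_wz^w$. Then $L_J(z)=-\sum_{j\ge1}(-u)^jf(z^j)/j$, and $\|f(z^j)\|\le\sigma$. So the terms with $j\le n$ have norm at most $\sigma(1+\ln n)$.

For one player, the terms with $j>n$ have norm at most $n^{-1/2}$. The number $n'$ of players involved is at most $\min(n,\sigma^2)$. Their total contribution is at most $n'/\sqrt n\le\sigma$.

The first inequality in (6) follows by Cauchy–Schwarz. The second follows from the series of the logarithm. ∎

Let $Z_w$ be the set of the $w$ zeros of $1+uz^w$. They lie on the unit circle and have rational angles. The *zeros of $J$* are the elements of all $Z_w$, $w\in J$, with $Z_w$ counted $m_w$ times.

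**Theorem 4** Let $\sum_{w\in J}m_ww\le V$ and $H\ge4$. A union of $M$ arcs, each of angle at most $18/H$, contains $O(VM/H+\Lambda\sqrt{MH})$ zeros of $J$.

**Proof** Let $V'\le V$ be the total number of zeros, and let $\psi(\theta)=\operatorname{Im}L_J(e(\theta))$. By Parseval's identity, $\int_0^1\psi^2\le\Lambda^2$. We have $\arg(1+e(x))=\pi x$ for $|x|<1/2$. So $\psi$ has slope $\pi V'$ and drops by $\pi$ at each zero.

For almost all $\theta$, the number of zeros with angle in $(\theta,\theta+1/H]$ is therefore

$$\nu(\theta)=\frac{V'}H-\frac{\psi(\theta+1/H)-\psi(\theta)}\pi.$$

Extend each arc backwards by $1/H$, and let $E$ be the union. Then $|E|\le19M/H$. Each zero in the original union contributes $1/H$ to $\int_E\nu$. By Cauchy–Schwarz, the number of these zeros is at most $V|E|+H\Lambda\sqrt{|E|}$. ∎

For a finite set $X$ in the open unit disc we need two computations, both with error $2^{-B}$.

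- **Task E.** Evaluate $L_J(z)$ for all $z\in X$.
- **Task S.** Given numbers $|a_z|\le2^B$, compute $y_w=\sum_{z\in X}a_z/(1+uz^w)$ for all $w\in J$.

**Theorem 5** Let $X\subseteq\Delta(0,1-\delta)$, with $|X|$ and $1/\delta$ polynomially bounded. Both tasks can be done in $\tilde O((B/\delta+|X|+|J|)B)$ bit operations.

**Proof** Expand $\log(1+uz^w)$ and $1/(1+uz^w)$ in the powers $z^{jw}$. Since $|z|^t\le e^{-\delta t}$, exponents from some $N=O(B/\delta)$ onwards can be dropped. There are $O(N\log N)$ pairs $(j,w)$ with $1\le jw<N$.

Task E is now the evaluation of one polynomial of degree below $N$. For Task S we compute $\mu_t=\sum_za_zz^t$ for $t<N$ and use $y_w\approx\sum_{0\le j<N/w}(-u)^j\mu_{jw}$. Theorem 2(a) covers both. ∎

We now construct the contour. Put $Q=\max(q,\lceil2^{15}\Lambda\rceil)$. Let $s_0$ be a power of two with $\Lambda/Q\le s_0\le2^{-12}$. A *level* is a number $b=Qs$, where $s$ is a power of two with $s_0\le s\le2^{-12}$. The lowest level is $b_0=Qs_0\ge\Lambda$.

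**Theorem 6** For every level $b=Qs$ there is a set of nodes $X_b$, with weights $|\gamma_z|\le1$, such that for every player

$$\Big|\eta_p(u)-\sum_b\sum_{z\in X_b}\gamma_z\,g(z)h_{w_p}(z)\Big|\le\frac18,\tag{7}$$

and the following hold.

1. $X_b$ consists of $M_b$ clusters. A cluster has $\tilde O(b)$ nodes on a circle $|z-c|=s$, where $100s\le1-|c|\le201s$. At these nodes $|g|\le2^{\tilde O(b)}$.
2. $M_{b_0}=O(Q/b_0)$. For $b>b_0$ we have $M_b=O(\Lambda^2Q/b^3)$, and $M_b=0$ unless $b=\tilde O(n)$.
3. All centres $c$ can be found in $\tilde O(Q)$ bit operations. The nodes and weights of one cluster, to $\tilde O(b)$ bits, cost $\tilde O(b^2)$.

**Proof** *Cells.* We use a Whitney decomposition of the disc. A dyadic square with side $s$ and centre $c$ is *admissible* if $1-|c|\ge100s$. Children of admissible squares are admissible. A *cell* is an admissible square whose parent is not admissible.

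The cells tile the open disc and satisfy $100s\le1-|c|\le201s$. It follows that there are $O(1/s)$ cells of side $s$, and that the sides of touching cells differ by a factor of at most 2.

*Good and bad cells.* Choose a power of two $d_0=O(\log 2nq)$ with $2^{1-d_0}n\ln Q\le1$. For every cell of side $s\ge s_0$, compute $L$ with error 1 at the test points $c+5s\,e(l/d_0)$. By Theorem 5 this costs $\tilde O(Q)$ in total. Call the cell *good* if all its computed values have modulus at most $Qs$, and *bad* otherwise.

By (6), $|L|\le n\ln Q$ on $\Delta(c,25s)$. So for a good cell, Fact B and (2) give

$$|L|\le d_0(Qs+1)+1\qquad\text{on }\Delta(c,5s).\tag{8}$$

If $s\ge2^{-12}$, then (6) bounds the computed values by $7\Lambda+1\le Qs$. All these cells are good.

Now consider the bad cells of side $s$, and let $b=Qs$. Each has a test point $z$ with $|L(z)|\ge b-1\ge b/2$. By (6) this forces $b=\tilde O(n)$. By the mean value inequality, the area integral of $|L|^2$ over $\Delta(z,s)$ is at least $\pi s^2b^2/4$.

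These discs have bounded overlap and lie in the annulus $1-207s\le|z|<1$. By Theorem 3, the integral of $|L|^2$ over the annulus is $O(s\Lambda^2)$. So the number of bad cells of side $s$ is

$$O\big(\Lambda^2/(sb^2)\big)=O(\Lambda^2Q/b^3).\tag{9}$$

*The contour.* Let $\Omega$ be the union of the good cells. Every other cell has side at most $2^{-13}$, so $\Omega$ contains $\Delta(0,0.97)$. The only pole of $gh_w$ in the open disc is $0$. By (5),

$$\eta_p(u)=\frac1{2\pi i}\int_{\partial\Omega}g(z)h_{w_p}(z)\,dz,$$

where the boundary is oriented with $\Omega$ on its left. The set $\Omega$ need not be connected.

The boundary consists of segments shared by a good cell and a cell outside $\Omega$. Call such a good cell a *boundary cell*. Its side $s$ is at most $2^{-12}$, and it carries $O(1)$ segments. Let $M_b$ be the number of boundary cells of side $b/Q$. If $s>s_0$, the neighbouring cell has side at least $s_0$, so it is bad. Together with (9), this proves property 2.

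*Quadrature.* Take a boundary cell of side $s=b/Q$. On $\Delta(c,5s)$ we have $95s\le1-|z|\le206s$. Hence $|z|^{-q}\le e^{O(b)}$, and both $|1-z|$ and $|1+uz^w|$ are at least $95s$. By (8), $g$ and all $gh_w$ are bounded there by $2^{\tilde O(b)}$.

The cell lies in $\Delta(c,s)$. Interpolate $gh_w$ at the nodes $c+s\,e(l/d)$, where $d$ is a power of two. Define the weight of the $l$-th node as $\frac1{2\pi i}\int\ell_l$, taken over the boundary segments of the cell. By (2) it has modulus at most 1.

The whole contour has length $O(\log Q)$. So Fact B gives (7) for a suitable $d=\tilde O(b)$, independent of $w$. By (2), the weights of a cluster are obtained by one Fourier transform from the integrals of $((z-c)/s)^j$, $j<d$. This costs $\tilde O(b^2)$. ∎

## 8 Main result

At level $b$, Theorem 5 performs both tasks in $\tilde O(Qb)$ bit operations. We use this only at the lowest level. For the higher levels we have two faster methods, one for large weights and one for small weights.

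**Theorem 7** Let $b=Qs>b_0$ be a level with $M_b\ge1$. Let $X=X_b$ and $B=\tilde O(b)$.

(a) If $K=\sum_{w\in J}Q/w$, then Tasks E and S can be done in $\tilde O(\Lambda^2QK/b^2+\Lambda Q)$ bit operations.

(b) Let $V=\max(Q,\sum_{w\in J}m_ww)$, and suppose $b\ge\Lambda\sqrt{V/Q}$. Then Tasks E and S can be done in $\tilde O(\Lambda\sqrt{QV}+n^2)$ bit operations.

**Proof of (a)** Truncate the series as in Theorem 5, at $N=O(B/s)=\tilde O(Q)$. Only $\tilde O(K+1)$ exponents $t=jw<N$ occur. It suffices to apply, for each cluster, the matrix $(z^t)$ restricted to these exponents, or its transpose.

Write a node of the cluster as $z=ce^x$, with $|x|\le2s$. The function $t\mapsto e^{tx}$ is bounded by $e^{10Ns}=2^{\tilde O(b)}$ for $|t|\le5N$. Interpolate it at the points $-jN/D$, $j=1,\dots,D$. By Fact B, for a suitable $D=\tilde O(b)$ with $D\ge4Ns$, we have to the required accuracy

$$z^t\approx\sum_{j=1}^D\xi_z^{\,j}\,\ell_j(t)\,c^t,\qquad \xi_z=e^{-xN/D},\quad|\xi_z|<2.$$

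This is a product of three matrices. Theorem 2(a) covers the first, since $\xi_z^j=4^j(\xi_z/4)^j$. Theorem 2(b) covers the second, after dividing the variable $t$ by $N$. The third is diagonal.

So a cluster costs $\tilde O((K+b)b)$. Multiply by $M_b=O(\Lambda^2Q/b^3)$ and use $b\ge\Lambda$.

**Proof of (b)** *Choice of scale.* Let $H_0=\Lambda\sqrt{QV}/b^2$. The assumption on $b$ gives $H_0\le1/s$. From $M_b\ge1$ and $b\ge\Lambda$ we get $b^2=O(\Lambda Q)$, so $H_0=\Omega(1)$. Since $s\le2^{-12}$, we can choose an integer $H$ with

$$4\le H\le\frac1{256s},\qquad H=\Theta\big(\Lambda\sqrt{QV}/b^2\big).\tag{10}$$

For $I=0,\dots,H-1$ let $c_I=e((I+\frac12)/H)$. Every cluster centre is within $4/H$ of some $c_I$. Assign each cluster to an index $I$ with $|c-c_I|\le5/H$. Call the indices used *marked*; there are at most $M_b$ of them. Let $X_{b,I}$ be the set of nodes assigned to $I$.

For each marked $I$ take $D=O(B)$ auxiliary points

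$$v_{I,l}=\Big(1-\frac2H\Big)\,e\Big(\frac{I+l/D}H\Big),\qquad0\le l<D,$$

with Lagrange polynomials $\ell_{I,l}$. Put $\rho=6/H$. The auxiliary points and $X_{b,I}$ lie in $\Delta(c_I,\rho)$. The auxiliary points are at least $2/(HD)$ apart. They are at least $1/H$ away from $X_{b,I}$, because the nodes satisfy $1-|z|\le202s<1/H$. So Theorem 2(b) applies.

*Near and far zeros.* A zero is *near* $I$ if its angular distance from $c_I$ is at most $9/H$. Any other zero, together with its cut, is at distance at least $36/H=6\rho$ from $c_I$.

Let $\kappa(y)=\log(1-y)$ in Task E and $\kappa(y)=1/(1-y)$ in Task S. Comparing power series, for $|z|<1$ we have

$$f_w(z):=\sum_{\alpha\in Z_w}\kappa(z/\alpha)=\begin{cases}\log(1+uz^w)&\text{in Task E,}\\ w/(1+uz^w)&\text{in Task S.}\end{cases}$$

Let $f_{w,I}$ be the part of this sum over the zeros near $I$. Then $f_w-f_{w,I}$ extends holomorphically to $\Delta(c_I,5\rho)$ and is polynomially bounded there. By Fact B, for $z\in X_{b,I}$,

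$$f_w(z)\approx f_{w,I}(z)+\sum_l\ell_{I,l}(z)\big(f_w(v_{I,l})-f_{w,I}(v_{I,l})\big),\tag{11}$$

with error $2^{-D}(2nq)^{O(1)}$. We take $D$ to be a large enough multiple of $B$. Then the total error is below $2^{-B-1}$, even after multiplication by $m_w$ or $a_z$ and summation.

*Task E.* Multiply (11) by $m_w$ and sum over $w\in J$. One use of Theorem 5, with $\delta=2/H$, gives $L_J$ at all auxiliary points. For each marked $I$, Theorem 1 gives the sum over the near zeros, both at the auxiliary points and at $X_{b,I}$. Theorem 2(b) performs the interpolation.

*Task S.* By Theorem 2(b), compute

$$a'_{I,l}=\sum_{z\in X_{b,I}}a_z\ell_{I,l}(z).$$

Multiplying (11) by $a_z$ and summing over $z$ gives

$$y_w\approx\sum_{I,l}\frac{a'_{I,l}}{1+uv_{I,l}^w}+\frac1w\sum_I\ \sum_{\alpha\in Z_w\text{ near }I}R_I(\alpha),\tag{12}$$

where $I$ runs over the marked indices and

$$R_I(\alpha)=\sum_{z\in X_{b,I}}\frac{a_z\,\alpha}{\alpha-z}-\sum_l\frac{a'_{I,l}\,\alpha}{\alpha-v_{I,l}}.$$

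One use of Theorem 5 gives the first sum in (12) for all $w$. The function $R_I$ does not depend on $w$. So one use of Theorem 1 evaluates it at the near zeros of all players together. Each value is then added to the sum for the weight to which the zero belongs.

*Cost.* Let $Y$ be the number of pairs of a marked index and a zero of $J$ near it. A zero is near at most 19 indices, so Theorem 4 gives

$$Y=O\big(VM_b/H+\Lambda\sqrt{M_bH}\big).$$

We find these pairs in $\tilde O(V)$ bit operations by listing the rational angles of all zeros. Only the near zeros are computed to high precision. The total cost of either task is

$$\tilde O\big(Hb^2+M_bb^2+Yb+nb+V\big).$$

Now use (10), $M_b=O(\Lambda^2Q/b^3)$, $b\ge\Lambda$ and $V\ge Q$:

$$Hb^2=O(\Lambda\sqrt{QV}),\qquad M_bb^2=O(\Lambda Q),\qquad \frac{bVM_b}H=O(\Lambda\sqrt{QV}),$$

$$b\Lambda\sqrt{M_bH}=O\big(\Lambda\,(\Lambda/b)^{3/2}\,Q^{3/4}V^{1/4}\big)=O(\Lambda\sqrt{QV}).$$

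By Theorem 6, $nb=\tilde O(n^2)$. Finally, at most $\sigma^2$ players have weight below $q$. Hence $V\le\sigma^2Q$, and so $V\le\Lambda\sqrt{QV}$. ∎

**Algorithm:**

1. Split the occurring weights below $q$ into two sets $J_1$ and $J_2$, as specified in the analysis. Put
$$V=\max\Big(Q,\sum_{w\in J_1}m_ww\Big),\qquad K=\sum_{w\in J_2}\frac Qw,\qquad b_*=\Lambda\sqrt{V/Q}+(\Lambda^2K)^{1/3}.$$

2. Choose a power of two in $[b_*/Q,\,4b_*/Q]$, and let $s_0$ be the smaller of it and $2^{-12}$. Construct the nodes and weights of Theorem 6.

3. At each nonempty level $b$, evaluate $L$ on $X_b$ to $\tilde O(b)$ bits. At level $b_0$ use Theorem 5. At higher levels use Theorem 7(b) for $J_1$ and Theorem 7(a) for $J_2$. Compute
$$a_z=\gamma_z\,\frac{e^{L(z)}}{z^q(1-z)}.$$

4. Perform Task S at each level by the same methods. Let $y_w$ now denote the sum of the results over all levels, and let $A$ be the sum of all $a_z$.

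5. For a player of weight $w<q$, return $-\bar uA+(1+\bar u)y_w$. For a player of weight $q$, return $A$.

**Theorem 8** For every weighted voting game with positive integer weights, the exact Banzhaf indices of all players can be computed deterministically in

$$\tilde O(T)\text{ bit operations},\qquad T=\min\Big\{\sigma\sqrt{qW},\ \ q\,(\sigma^2n)^{2/5}\Big\}+n^2.$$

In particular, the cost is:

- $\tilde O(q\sigma)$ for proper games;
- $\tilde O(q\sqrt n)$ for proper games with distinct weights;
- $\tilde O(qn^{4/5}+n^2)$ for distinct weights and any quota.

**Proof** We show that for every $u$ with $u^n=1$ the algorithm returns all $\eta_p(u)$ with error at most $1/4$, within this bound. For $u=1$, rounding gives the integers $\eta_p$, and (1) gives the indices.

Since $b_*\ge\Lambda$ and $Q\ge2^{15}\Lambda$, the choice of $s_0$ is allowed. By (4) and (7), exact arithmetic in steps 3–5 would give error at most $1/8$. There are $\tilde O(Q)$ nodes, and $|1+uz^w|\ge1/Q$ at each of them. It is therefore enough to know each $a_z$, and each result of Task S, with a suitable error $(2nq)^{-O(1)}$. At level $b$ we have $|a_z|\le2^{\tilde O(b)}$, so $\tilde O(b)$ bits of $L(z)$ are sufficient.

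**Complexity analysis:**

There are $O(\log Q)$ levels. The lowest has $\tilde O(Q)$ nodes and costs $\tilde O(Qb_0)$ by Theorem 5.

If a higher level $b$ exists, then $s_0<2^{-12}$, so $b>b_0\ge b_*$. The assumption of Theorem 7(b) holds, and

$$\Lambda\sqrt{QV}\le Qb_0,\qquad \Lambda^2QK/b^2\le Qb_0,\qquad\Lambda Q\le Qb_0.$$

The nodes, the weights and the numbers $a_z$ at this level cost $\tilde O(M_bb^2)=\tilde O(\Lambda Q)$. Hence the whole algorithm costs $\tilde O(Qb_0+n^2)$.

If $Q>q$, then $Q=\tilde O(n)$ and $Qb_0\le Q^2=\tilde O(n^2)$. Otherwise $Q=q$, and the cost is $\tilde O(qb_*+n^2)$. In step 1 we use the better of the following two splits.

*First split.* Let $J_2$ be empty. Then $K=0$ and $V\le W$, so $qb_*=\tilde O(\sigma\sqrt{qW})$.

*Second split.* Let $k=(\sigma^2n)^{1/5}$, so that $1\le k\le n$. Let $J_1$ consist of the weights at most $q/k$. Then $V\le nq/k$ and $K\le nk$, so

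$$b_*=\tilde O\big(\sigma\sqrt{n/k}+(\sigma^2nk)^{1/3}\big)=\tilde O\big((\sigma^2n)^{2/5}\big).$$

This proves the general bound. For distinct weights we substitute $\sigma\le\sqrt n$.

For a proper game $W<2q$, and it remains to absorb the term $n^2$. At most one player has weight $q$. For any $x>0$, at most $\sigma\sqrt x$ of the other players have weight at most $x$, by Cauchy–Schwarz. At most $W/x$ players have larger weight. Taking $x=(W/\sigma)^{2/3}$ gives $n\le1+2\sigma^{2/3}W^{1/3}$. Since $\sigma\le W$, we get $n^2=O(\sigma W)=O(q\sigma)$. ∎

## 9 Comparison with other algorithms

| Algorithm | Games (integer weights) | Bit operations |
|---|---|---|
| Dynamic programming [21] | all | $O(n^2q)$ |
| Generating functions with partitioning [16] | all | $\tilde O(n^2\min(q,2^{n/2}))$ |
| Formal power series [8] | all | $\tilde O(nq+n^2)$ |
| Theorem 8 | all | $\tilde O(\sigma\sqrt{qW}+n^2)$ |
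| Theorem 8 | distinct weights | $\tilde O(n^{4/5}q+n^2)$ |
| Theorem 8 | proper, multiplicities at most $\mu$ | $\tilde O(\sqrt{n\mu}\,q)$ |
| Theorem 8 | proper, distinct weights | $\tilde O(\sqrt n\,q)$ |

*Table 1: Exact computation of the Banzhaf indices of all players.*

For proper games our bound is never worse than $\tilde O(nq)$, apart from logarithms. It is better by a power of $n$ whenever $\mu\le n^{1-\varepsilon}$ and $\log q=n^{o(1)}$. For the game of Section 3 the algorithm takes $\tilde O(n^{5/2})$ bit operations, while the table of coefficients has $\Omega(n^3)$ bits.

The entries are worst-case bounds. On games whose coefficients are much shorter than $n$ bits, the earlier algorithms are correspondingly faster. We claim no improvement over [8] in the model where an operation on $n$-bit numbers has unit cost.

## 10 Shapley–Shubik index

**Theorem 9** For every weighted voting game with positive integer weights, all numbers $\eta_{p,k}$ and the exact Shapley–Shubik indices of all players can be computed deterministically in $\tilde O(nT)$ bit operations, with $T$ as in Theorem 8. For proper games with distinct weights this is $\tilde O(n^{3/2}q)$.

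**Proof** Run the algorithm for each of the $n$ roots of $u^n=1$. For $0\le k<n$ we have

$$\eta_{p,k}=\frac1n\sum_{u^n=1}u^{-k}\eta_p(u).$$

Averaging keeps the error at most $1/4$. For one player, these $n$ sums are values of one polynomial at the $n$-th roots of unity. By Fact A they can be found with additional error $1/8$ in $\tilde O(n^2)$ bit operations. Rounding gives $\eta_{p,k}$.

Formula (1) costs another $\tilde O(n^2)$ per player. The total extra cost is $\tilde O(n^3)$, and $n^3\le nT$. ∎

## 11 Further research, open problems and conclusion

For proper games with distinct integer weights, the cost of computing all Banzhaf indices exactly drops from $\tilde O(nq)$ to $\tilde O(\sqrt n\,q)$ bit operations. The cost for all Shapley–Shubik indices drops from $\tilde O(n^2q)$ to $\tilde O(n^{3/2}q)$. The constants and logarithmic factors have not been optimized.

Three questions remain open.

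1. Can $\tilde O(nq)$ be improved by a power of $n$ when a constant fraction of the players share a weight? In that case $|\log F|$ can be of order $n$ on a constant fraction of the circle, and our contour gives no saving.
2. Does the bound $\tilde O(q\sqrt n+n^2)$ for all players hold for distinct weights when $q$ is much smaller than $W$?
3. Can the factor $\sqrt n$ be lowered for proper games with distinct weights?
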